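\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Ox}{\widehat{\mathcal{O}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\Batch}{\mathsf{Batch}}
\newcommand{\cost}{\operatorname{cost}}

\title{Faster Verification of PJR$^+$ in Large Elections\\ via Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fastest known verifier for the proportionality axiom PJR$^+$ solves one mincut problem per unelected candidate. With $n$ voters, $m$ candidates, and $k$ committee members, it takes about $mnk$ time, although the election has only $mn$ bits. We give a randomised exact verifier that takes $mn\sqrt{k}$ time whenever $m\geq k^6$ and $n\geq k^7$; here and below we omit subpolynomial factors. When $m\geq k^6$ and $n\geq k^{14}$, the same time suffices to verify $\alpha$-PJR$^+$ for any $\alpha>0$ and to compute the exact PJR$^+$ threshold, for which the previous worst-case bound was $mnk^2$. When $m,n\geq k^{20}$, the exponent of $k$ drops strictly below $1/2$. A saving of a power of $k$ persists for $m\geq k^{1+\varepsilon}$, provided that $n$ is at least a sufficiently large power of $k$. The main step replaces almost every ballot by a single committee member and checks these replacements for all candidates at once. Finally, with no restriction on the parameters, we compute the threshold in randomised $mnk$ time.
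\end{abstract}

\section{Introduction}

In an approval-based committee election, each of $n$ voters approves some of $m$ candidates, and $k$ candidates are elected. Proportional justified representation (PJR) \cite{pjr} asks that large cohesive groups be represented in proportion to their size, but checking it is coNP-complete \cite{conp}. Brill and Peters \cite{bp}, specialising an axiom of Aziz and Lee \cite{al}, proposed the stronger axiom PJR$^+$. It says that if at least $\ell n/k$ voters approve a common unelected candidate, then their ballots together contain at least $\ell$ committee members. Brill and Peters verify it in polynomial time by submodular minimisation.

Springham \cite{springham} replaced submodular minimisation by one mincut per unelected candidate, obtaining a deterministic $\Oh(m(nk)^{1+o(1)})$-time verifier. That paper also treats $\alpha$-PJR$^+$, where the required group size is multiplied by $\alpha$, and the PJR$^+$ threshold, which is the largest $\alpha$ at which the committee fails. For $\alpha<1$ and for the threshold, its bound has a further factor of $k$. In related work, He, Vollen, and Elkind \cite{hve} study verification in clustering, and Kehne \cite{kehne} studies proportionality from sampled approvals.

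Flow algorithms have improved since then. Wice's near-linear-time maximum-flow algorithm \cite{wice} brings the verifier for $\alpha\geq1$ to $mnk$ times a polylogarithmic factor, in expectation. Directed global mincut, which resembles the case $\alpha<1$, can now be solved in almost-linear time \cite{flsw}. However, the $m-k$ graphs can have $\Theta(mnk)$ edges in total, so no method that builds them can go below $mnk$. This paper avoids building them.

We show that, on all cuts close to the minimum, almost every ballot behaves like one of its members, which we call its \emph{proxy}. A small sample of voters yields a preorder on the committee that determines the proxies. Voters with a proxy need only be counted, and the remaining voters form a small mincut instance. The difficulty is that a single ballot can decide whether the axiom holds, so we must check a proxy for each of the $mn$ voter--candidate pairs. A direct check costs $k$. We decompose the preorder so that all checks for one candidate reduce to about $\sqrt{k}$ quadratic polynomials and short scans, and we evaluate these polynomials by matrix multiplication. For $\alpha<1$, each candidate needs many preorders, and we show that most proxies can be inherited from one preorder to the next.

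Several ingredients are borrowed. The flow network is, up to scaling and the capacities of its middle edges, that of \cite{springham}. The description of mincuts by closed sets is due to Picard and Queyranne \cite{pq}, and the use of arcs carrying much flow follows strongly polynomial flow algorithms such as Orlin's \cite{orlin}. Solving a sample and then filtering the input is in the spirit of Clarkson \cite{clarkson}. We also use blocking for extremal witnesses \cite{ckl}, polynomial evaluation by matrix products \cite{williams}, and ball growing \cite{ls}. Our bound for unrestricted parameters adapts the vertex-connectivity kernels of Li et al.\ \cite{lnpsy}.

Write $\Ox$ for bounds that omit factors of $(nk)^{o(1)}\log^{\Oh(1)}(mn)$. We prove the following.
\begin{itemize}
\item If $m\geq k^6$ and $n\geq k^7$, then PJR$^+$, and $\alpha$-PJR$^+$ for any $\alpha\geq1$, can be verified in $\Ox(mn\sqrt{k})$ time. If also $n\geq k^{14}$, this extends to every $\alpha>0$ and to the exact threshold.
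\item If $m,n\geq k^{20}$, all these tasks take $\Ox(mnk^{1/2-\gamma})$ time, for an absolute constant $\gamma>0$. This uses a recent theorem of Alman and Vassilevska Williams \cite{avw}.
\item For every $\varepsilon>0$ there is a constant $K$ such that, if $n\geq k^K$, they take $\Ox(nk^{\varepsilon}(m\sqrt{k}+k^2))$ time for every $m$.
\item For all $n$, $m$, and $k$, they take $\Ox(mnk)$ time. This removes the extra factor of $k$ for $\alpha<1$ and for the threshold.
\end{itemize}
Unlike the verifier of \cite{springham}, ours are randomised. They decide the axiom exactly with high probability, and any violation they return is genuine. For $\alpha\geq1$, we claim no improvement when $m=k^{1+o(1)}$ or when $n$ is below the stated powers of $k$.

\section{Preliminaries}

\begin{definition}[Election]
An election has voters $N=[n]=\{1,\ldots,n\}$, a set $C$ of $m$ candidates, and approval sets $A_i\subseteq C$. We are also given a committee $W\subseteq C$ of size $k$, with $1<k<m$. We write $N_c=\{i:c\in A_i\}$, and call $B_i=A_i\cap W$ the \emph{ballot} of voter $i$.
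\end{definition}

\begin{definition}[$\alpha$-PJR$^+$]
Let $\alpha>0$ and $\lambda=\alpha n/k$. A \emph{violation} is a triple $(c,N',\ell)$ with $c\in C\setminus W$, $N'\subseteq N_c$, and $\ell\in[k]$, such that $|N'|\geq\lambda\ell$ and $|\bigcup_{i\in N'}B_i|<\ell$. The committee satisfies \emph{$\alpha$-PJR$^+$} if there is no violation. PJR$^+$ is the case $\alpha=1$.
\end{definition}

The size condition reads $\alpha\leq k|N'|/(n\ell)$. As in \cite{springham}, we may therefore round $\alpha$ up to the set
\[
 \mathcal R(n,k)=\{jk/(nh):j\in[n],\ h\in[k]\},
\]
and there is no violation if $\alpha$ exceeds all its elements. Thus $\lambda=j/h$ with $j\in[n]$ and $h\in[k]$.

The input is an $n\times m$ matrix on a word RAM. The notation $\Ot$ omits factors of $\log^{\Oh(1)}(mn)$. ``With high probability'' means with probability at least $1-(mn)^{-a}$, for any constant $a$ fixed in advance. If a random choice makes a step impossible or a time bound is exceeded, our algorithms stop and return \textsf{None}.

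Let $\MM(a,b,c)$ bound the time for a product of word-sized integer matrices with dimensions $a,b,c$, taken in any order; the order does not affect matrix multiplication exponents. We use the following known results.
\begin{enumerate}
\item[(F1)] In a graph with $b$ edges and integer capacities at most $U$, a maximum flow and a mincut can be computed in $b^{1+o(1)}\log(U+1)$ time \cite{cklpgs,detflow}.
\item[(F2)] $\MM(s,s^{0.3138},s)=s^{2+o(1)}$ \cite{lgu}.
\item[(F3)] For every $\varepsilon>0$ there is an integer $r$ with $\MM(s^r,s,s)=\Oh(s^{r+1+\varepsilon})$ \cite{lr}.
\item[(F4)] There is a constant $\gamma\in(0,1/4]$ such that, for $D\leq s^{1/10}$, any $s^2/D^{1/4}$ prescribed entries of the product of an $s\times D$ and a $D\times s$ integer matrix, with entries of magnitude $s^{\Oh(1)}$, can be computed in $\Oh(s^2/D^\gamma)$ operations \cite[Theorem~1]{avw}.
\end{enumerate}

\section{The proxy formulation}
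\label{sec:proxy}

This section develops the tools shared by our verifiers. We first express violations through a function on subsets of $W$. We then show that most ballots have proxies, and explain how to find and test them. Objects defined for one unelected candidate $c$ depend on $c$, which we omit from the notation.

\begin{definition}[Surplus]
For $T\subseteq W$, let $\nu(T)=|\{i\in N_c:B_i\cap T\neq\emptyset\}|$. The \emph{surplus} of $T$ is $f(T)=\nu(T)-\lambda|T|$. For a family of positively weighted ballots, the surplus is defined in the same way, with total weight in place of cardinality.
\end{definition}

\begin{lemma}[Surplus characterisation]
\label{lem:surplus}
Candidate $c$ occurs in a violation if and only if some nonempty $T\subseteq W$ satisfies
\begin{equation}
\label{eq:test}
 f(T)\leq|N_c|-\lambda(k+1).
\end{equation}
Such a set yields a violation in $\Oh(nk)$ time. If $\alpha\geq1$, the empty set does not satisfy \eqref{eq:test}.
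\end{lemma}

\begin{proof}
Inequality \eqref{eq:test} says that $N'=\{i\in N_c:B_i\cap T=\emptyset\}$ has at least $\lambda(k-|T|+1)$ members. For nonempty $T$, the triple $(c,N',k-|T|+1)$ is then a violation. Conversely, given a violation $(c,N',\ell)$, the set $T=W\setminus\bigcup_{i\in N'}B_i$ has $k-|T|+1\leq\ell$, so it is nonempty and satisfies \eqref{eq:test}. If $\alpha\geq1$, the right side of \eqref{eq:test} is negative, whereas $f(\emptyset)=0$.
\end{proof}

Surplus functions are submodular. More generally, consider minimising the weight of the ballots that meet $T$ plus a linear function of $T$. We may force members into or out of $T$, and impose implications ``if $y\in T$ then $z\in T$''. This is a closure problem, with a vertex for each member and each ballot, and an arc from each member to the ballots containing it. It is solved by one mincut, in a graph whose size is linear in the description of the problem \cite{picard}. All our weights become integers of $\Oh(\log(mn))$ bits after scaling.

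We also use a sampled surplus. Given $\Delta>0$, draw
\[
 \sigma=\Theta\bigl((n/\Delta)^2(k+\log(mn))\bigr)
\]
voters independently and uniformly from $N$. Give weight $n/\sigma$ to each draw that lies in $N_c$, and let $\tilde f$ be the surplus of these weighted ballots. By Hoeffding's inequality and a union bound over at most $m2^k$ pairs $(c,T)$, with high probability
\begin{equation}
\label{eq:sample}
 |\tilde f(T)-f(T)|\leq\Delta\qquad\text{for all $c$ and all $T\subseteq W$}.
\end{equation}

\subsection{Proxies}

\begin{definition}[Proxy]
Let $\to$ be a preorder on $W$, that is, a reflexive and transitive relation. A set $T$ is \emph{closed} if $y\in T$ and $y\to z$ imply $z\in T$. Put $E(z)=\{y\in W:y\not\to z\}$. A \emph{proxy} for a ballot $B$ is a member $z\in B$ with $B\cap E(z)=\emptyset$. A nonempty ballot without a proxy is \emph{exceptional}, as is a voter in $N_c$ who casts it.
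\end{definition}

\begin{lemma}[Basic properties]
\label{lem:basic}
For every preorder, the following hold.
\begin{enumerate}
\item[(a)] If $z$ is a proxy for $B$ and $T$ is closed, then $B$ meets $T$ if and only if $z\in T$.
\item[(b)] If $y\to z$, then $E(z)\subseteq E(y)$.
\item[(c)] Let $M$ be closed, and let $y$ minimise $|E(y)|$ over $B\cap M\neq\emptyset$. Then either $y$ is a proxy for $B$, or $B$ is exceptional.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $z\in B$ and $y\to z$ for all $y\in B$. Part (b) is transitivity. For (c), suppose that $B$ has a proxy $z$. Then $z\in M$ by (a), and $E(z)\subseteq E(y)$ by (b). The choice of $y$ forces $E(y)=E(z)$, so $y$ is a proxy.
\end{proof}

\begin{lemma}[Few exceptions]
\label{lem:few}
Let $f$ be the surplus of $b$ weighted ballots, and let $\delta>0$. There is a preorder for which every $T$ with $f(T)\leq\min f+\delta$ is closed and the exceptional ballots have total weight at most $k^2\delta$. It can be computed with one maximum flow on $\Oh((b+1)k)$ edges and $\Ot(bk+k^3)$ further time.
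\end{lemma}

\begin{proof}
Discard empty ballots, and let $a_i$ be the weight of $B_i$. Join the source to $i$ with capacity $a_i$, join $i$ to each member of $B_i$ with infinite capacity, and join each member to the sink with capacity $\lambda$. The mincut value is
\[
 \min_T\bigl(\nu(T)+\lambda(k-|T|)\bigr)=\lambda k+\min f.
\]
Take a maximum flow, and let $\ell_y\leq\lambda$ be the flow through $y$. For every $T$,
\[
 \min f=\sum_{y\in W}(\ell_y-\lambda)\leq\sum_{y\in T}(\ell_y-\lambda).
\]
Let $x_{iz}$ be the flow on $(i,z)$, increased for one $z\in B_i$ so that $\sum_{z\in B_i}x_{iz}=a_i$. Put $x_{iz}=0$ for $z\notin B_i$. Then
\[
 f(T)-\min f\ \geq\ \nu(T)-\sum_{y\in T}\ell_y\ \geq\sum_{i:B_i\cap T\neq\emptyset}\ \sum_{z\notin T}x_{iz}.
\]
Define $p(y,z)=\sum_{i:y\in B_i}x_{iz}$. The last expression is at least $p(y,z)$ whenever $y\in T$ and $z\notin T$. Let $\to$ be the reflexive and transitive closure of the pairs with $p(y,z)>\delta$. Every $T$ with $f(T)\leq\min f+\delta$ is then closed.

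If $B_i$ is exceptional, each $z\in B_i$ has some $y\in B_i$ with $y\not\to z$, and hence with $p(y,z)\leq\delta$. Charge $x_{iz}$ to this pair. Each such pair receives at most $p(y,z)\leq\delta$, so the exceptional weight is at most $k^2\delta$.

For the running time, first cancel cycles in the support of the flow between ballots and members, which takes near-linear time with dynamic trees \cite{st}. The support becomes a forest, so only $\Oh(b+k)$ of the $x_{iz}$ are nonzero. Computing $p$ takes $\Oh((b+k)k)$ time, and the transitive closure takes $\Oh(k^3)$.
\end{proof}

\subsection{Finding and testing proxies}

Fix a parameter $g\in[k]$ and put $d=\lceil k/g\rceil$; the main case is $g=\lceil\sqrt{k}\,\rceil$. A \emph{form} is an integer polynomial of degree at most two in variables $(x_y)_{y\in W}$. Its value at a voter is its value at the indicator vector of her ballot.

\begin{definition}[Batch]
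A \emph{batch} consists of $\Ot(mg)$ forms with word-sized coefficients and $\Ot(mn)$ requests, each for the value of one form at one voter. We write $\Batch(g)$ for the time needed to answer a batch.
\end{definition}

There are $1+k+\binom k2\leq k^2$ multilinear monomials of degree at most two. The requested values are therefore entries of the product of an $n\times k^2$ matrix of monomial values and a $k^2\times\Ot(mg)$ matrix of coefficients. In particular,
\begin{equation}
\label{eq:batch}
 \Batch(g)=\Ot\bigl(\MM(n,k^2,mg)\bigr).
\end{equation}

To apply Lemma~\ref{lem:basic}(c), we need the first member of a list that a voter approves. A \emph{search} consists of a list of committee members and, optionally, a \emph{guard} $G\subseteq W$ of size one or two. A voter $i\in N_c$ is \emph{live} for the search if $B_i$ meets the list and, when there is a guard, $G\not\subseteq B_i$. Guards are needed only for $\alpha<1$.

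\begin{lemma}[Searching]
\label{lem:search}
Suppose that each candidate has searches of total length $\Ot(k)$, with $\Ot(n)$ live voter--search pairs. All live pairs, each with the first list element in the voter's ballot, can be found with $\Ot(1)$ batches and $\Ot(mnd+mgk^2)$ further time.
\end{lemma}

\begin{proof}
Replace each list element $y$ by the term $x_y$, or by $x_y\sum_{w\in G}(1-x_w)$ if there is a guard. These terms are nonnegative at every voter. For each voter in $N_c$, we want the first positive term of every list that has one.

For each candidate, pad the lists with zero terms until their lengths are powers of two. Concatenate them in order of decreasing length, pad again, and build a complete binary tree on the terms. Each list is the set of leaves of a subtree. Give each node the sum of the terms below it.

Each voter descends from the root. Above the list subtrees she enters every child of positive value, and within a list subtree she enters only the first such child. She reaches exactly the required leaves. If she is live for $q$ searches, she needs $\Ot(1+q)$ values. Only $\Ot(k/d)=\Ot(g)$ nodes per candidate have at least $d$ leaves, and we obtain their values with one batch per level, shared by all candidates. Any other value is computed directly in $\Oh(d)$ time.
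\end{proof}

The next lemma is the key step. One form for each set $E(z)$ would test all proxies, but that would require $k$ forms. We use far fewer, by exploiting two facts. Comparable members whose sets have similar sizes have similar sets. Also, a ballot with proxy $z$ contains no member incomparable with $z$.

\begin{lemma}[Testing]
\label{lem:test}
Given a preorder and $q\leq2k$, we can construct $\Oh((q/d)\log k)$ forms in $\Ot(k^3)$ time with the following property. For every ballot $B$ and every $z\in B$ with $|E(z)|\leq q$, we can decide whether $z$ is a proxy for $B$ in $\Oh(d\log k)$ time, given the values at $B$ of at most three forms determined by $z$.
\end{lemma}

\begin{proof}
If $q<d$, we use no forms and scan $E(z)$. Otherwise, divide the members with $|E(z)|\leq q$ into $\Oh(q/d)$ layers according to $\lfloor|E(z)|/d\rfloor$. Within a layer, join $y$ and $z$ by an edge if $y\to z$ or $z\to y$. By Lemma~\ref{lem:basic}(b), the sets of adjacent members are nested, so $|E(y)\mathbin{\triangle}E(z)|<d$.

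We partition each layer into coloured clusters, using one colour per phase. A phase starts with the graph induced by the uncoloured members. Choose any remaining vertex $o$, and take the least $r\geq0$ such that, in the remaining graph, the ball of radius $r+1$ around $o$ is at most twice as large as the ball of radius $r$. Then $r\leq\log_2k$. Make the smaller ball a cluster with centre $o$, remove the larger ball for the rest of the phase, and repeat. The clusters of one phase are pairwise nonadjacent and contain at least half of the uncoloured members. Hence there are $\Oh(\log k)$ colours. If $z$ lies in a cluster $Y$ with centre $o_Y$, then
\begin{equation}
\label{eq:close}
 |E(z)\mathbin{\triangle}E(o_Y)|\leq d\log_2k,
\end{equation}
and we store this symmetric difference.

Write $x(S)=\sum_{y\in S}x_y$. For each layer and colour, define
\[
 P_1=\sum_Yx(Y),\qquad P_2=\sum_Yx(Y)^2,\qquad P_3=\sum_Yx(Y)\,x(E(o_Y)),
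\]
where $Y$ ranges over the clusters of that layer and colour.

Let $z\in B$ lie in the cluster $Y$, and evaluate the three forms of its layer and colour at $B$. If $P_2\neq P_1^2$, then $B$ contains a member $y$ of another of these clusters. As $y$ is not adjacent to $z$, we have $y\in E(z)$, so $z$ is not a proxy. If $P_2=P_1^2$, then $Y$ is the only one of these clusters that meets $B$. Thus $P_1\geq1$ and $P_3/P_1=|B\cap E(o_Y)|$. Scanning the set in \eqref{eq:close} converts this number into $|B\cap E(z)|$, which is zero exactly when $z$ is a proxy.
\end{proof}

\section{Verifying \texorpdfstring{$\alpha$-PJR$^+$}{alpha-PJR+}}
\label{sec:verification}

By Lemma~\ref{lem:surplus}, it suffices to minimise $f$ for every unelected candidate. When $\alpha\geq1$, we may minimise over all subsets of $W$, and one preorder per candidate is enough. When $\alpha<1$, the empty set must be excluded, and we use many preorders.

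\subsection{The case \texorpdfstring{$\alpha\geq1$}{alpha >= 1}}

Algorithm~\ref{alg:large} uses the sample only to choose the preorder. Its final minimisation accounts for every voter exactly.

\begin{algorithm}[ht]
\caption{Verification for $\alpha\geq1$}
\label{alg:large}
\KwIn{Election, committee $W$, $\alpha\geq1$, and $g\in[k]$.}
\KwOut{A violation, or \textsf{None}.}
Draw a sample with $\Delta=n/(k^2g)$\;
For each $c\in C\setminus W$, obtain a preorder from Lemma~\ref{lem:few}, applied to $\tilde f$ with $\delta=2\Delta$\;
For all $c$ together, run an unguarded search on $W$ sorted by increasing $|E(\cdot)|$, and test every first element found, using Lemma~\ref{lem:test} with $q=k$\;
\ForEach{$c\in C\setminus W$}{
 $X\gets$ the voters whose test failed\;
 $n_z\gets$ the number of voters whose test confirmed the proxy $z$, for each $z\in W$\;
 Find a closed $T$ minimising $|\{i\in X:B_i\cap T\neq\emptyset\}|+\sum_{z\in T}(n_z-\lambda)$\;
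 \lIf{this value is at most $|N_c|-\lambda(k+1)$}{\Return{the violation given by $T$}}
}
\Return{\textsf{None}}\;
\end{algorithm}

\begin{theorem}[Correctness for $\alpha\geq1$]
\label{thm:large}
Every triple returned by Algorithm~\ref{alg:large} is a violation. If a violation exists, one is returned with high probability. The running time is
\[
 \Ox\bigl(\Batch(g)+mnk/g+mk^6g^2\bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(c), $X$ is the set of exceptional voters. By Lemma~\ref{lem:basic}(a), the expression being minimised equals $f(T)$ for every closed $T$. A returned triple is therefore a violation by Lemma~\ref{lem:surplus}. Under \eqref{eq:sample}, every minimiser $T^*$ of $f$ satisfies $\tilde f(T^*)\leq\min\tilde f+2\Delta$ and is closed. The algorithm then finds $\min f$ for each candidate it examines.

We next bound $|X|$. There are at most $2^{k^2}$ preorders on $W$. By Hoeffding's inequality and a union bound, with high probability, for every candidate and every preorder, the number of exceptional voters is within $k\Delta$ of the exceptional weight in the sample. Lemma~\ref{lem:few} then gives $|X|\leq2k^2\Delta+k\Delta\leq3n/g$.

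The sample has size $\sigma=\Ot(k^5g^2)$, so each preorder takes $\Ox(k^6g^2)$ time. The searches and tests need $\Ot(1)$ batches and $\Ot(mnd+mk^3)$ further time. Each final mincut has $\Oh(k|X|+k^2)=\Oh(nk/g+k^2)$ edges. Summing over the candidates proves the bound.
\end{proof}

\subsection{The case \texorpdfstring{$0<\alpha<1$}{0 < alpha < 1}}

Now $\lambda<n/k$. Let $T^*$ be a fixed minimiser of $f$ among nonempty sets, and put $f^*=f(T^*)$. Forcing each member into $T$ in turn would cost a factor of $k$. We instead arrange such problems in a forest, in which each differs from its parent on few voters.

A \emph{scale} is a power of two $t$ with $2\leq t\leq2k$. For each scale, draw a set $S_t$ of \emph{anchors} by taking $\lceil Lk/t\rceil$ independent uniform members of $W$, where $L=\Theta(\log(mn))$. A fixed set with at least $t/2$ elements misses $S_t$ with probability at most $e^{-L/2}$. In particular, with high probability, for every candidate,
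\begin{equation}
\label{eq:hit}
 T^*\cap S_t\neq\emptyset\qquad\text{for the scale with $t/2\leq|T^*|<t$}.
\end{equation}

Independently, draw a sample of voters with $\Delta=n/(k^4g)$. Let $\mu$ be the minimum of $\tilde f$ over nonempty sets. For nonempty $T$, a member $w$, and a scale $t$, define
\[
 \cost(T)=|T|+\frac{\tilde f(T)-\mu}{2\Delta},\qquad
 \F(w,t)=\{T\subseteq W:w\in T,\ \cost(T)\leq t\}.
\]
Let $Z$ be the union of $\F(w,t)$, and write $y\to z$ if every set in $\F(w,t)$ containing $y$ also contains $z$. For this preorder, the sets in $\F(w,t)$ and their union $Z$ are closed, and
\begin{equation}
\label{eq:E}
 E(z)=\bigcup\{T\in\F(w,t):z\notin T\}.
\end{equation}
These objects do not depend on the anchors. Hence, with high probability, for all $c$, $w$, and $t$,
\begin{equation}
\label{eq:parents}
 \text{each of the sets $Z$ and $E(z)$ that has more than $t$ elements meets $S_{2t}$}.
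\end{equation}
Such a set exists only if $t<k$, in which case $2t$ is a scale.

\begin{definition}[View]
A \emph{view} is a pair $(w,t)$ with $w\in S_t$ and $\F(w,t)\neq\emptyset$, equipped with the set $Z$ and the preorder above.
\end{definition}

\begin{lemma}[Properties of views]
\label{lem:views}
Let $(w,t)$ be a view.
\begin{enumerate}
\item[(a)] If $T,M\in\F(w,t)$, then $\cost(T\cup M)\leq2t$.
\item[(b)] Under \eqref{eq:sample}, at most $2k^2t\Delta$ voters are exceptional in the view.
\item[(c)] Suppose that $M\in\F(w,t)$, or that $M=Z$ and $|Z|\leq t$. Under \eqref{eq:sample}, for each $v\in M$, at most $2tn/k$ voters in $N_c$ have a ballot that meets $M$ but does not contain $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $T$ and $M$ intersect, submodularity and $\tilde f(T\cap M)\geq\mu$ give
\[
 \tilde f(T\cup M)-\mu\leq(\tilde f(T)-\mu)+(\tilde f(M)-\mu).
\]
This proves (a). The same subadditivity holds for $f-f^*$.

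Assume \eqref{eq:sample}. Then $\mu\leq f^*+\Delta$, and each $T\in\F(w,t)$ has $\tilde f(T)\leq\mu+2(t-1)\Delta$. Hence
\begin{equation}
\label{eq:near}
 f(T)\leq f^*+2t\Delta\qquad\text{for all $T\in\F(w,t)$}.
\end{equation}
For (b), a ballot containing $w$ has proxy $w$. Apply Lemma~\ref{lem:few} with $\delta=2t\Delta$ to the ballots of $N_c\setminus N_w$, on the ground set $W\setminus\{w\}$. Their surplus function is $T'\mapsto f(T'\cup\{w\})-f(\{w\})$. By \eqref{eq:near}, $T\setminus\{w\}$ is closed in the resulting preorder for every $T\in\F(w,t)$. Every relation of that preorder therefore holds in the view, and its proxies are proxies in the view.

For (c), we have $|M|\leq t$, and $M$ is a union of at most $t$ sets from $\F(w,t)$, all containing $w$. Subadditivity and \eqref{eq:near} give $f(M)\leq f^*+2t^2\Delta$. The number of voters in question is
\[
 \nu(M)-\nu(\{v\})=f(M)-f(\{v\})+\lambda(|M|-1)\leq2t^2\Delta+\lambda t\leq 2tn/k,
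\]
where the last step uses $t\leq2k$, $\Delta\leq n/k^4$, and $k\geq2$.
\end{proof}

\begin{definition}[Label]
A \emph{label} of a voter $i\in N_c$ in the view $(w,t)$ is the symbol $\top$ if $w\in B_i$. If $w\notin B_i$, it is either a proxy for $B_i$ or, provided that $B_i\cap Z=\emptyset$, the symbol $\bot$.
\end{definition}

By Lemma~\ref{lem:basic}(a), if $i$ has label $p$ and $T$ is closed with $w\in T\subseteq Z$, then
\begin{equation}
\label{eq:label}
 B_i\cap T\neq\emptyset\quad\Longleftrightarrow\quad p\in T\cup\{\top\}.
\end{equation}

\begin{lemma}[Inheritance]
\label{lem:inherit}
Let $(w,t)$ be a view, $M\in\F(w,t)$, and $w'\in M\cap S_{2t}$. Then $(w',2t)$ is a view and $M\in\F(w',2t)$. If $B_i\cap M=\emptyset$, every label of $i$ in $(w',2t)$ is a label of $i$ in $(w,t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:views}(a), $T\cup M\in\F(w',2t)$ for all $T\in\F(w,t)$. Taking $T=M$ proves the first claim. Suppose that $B_i\cap M=\emptyset$, and let $p$ be a label in $(w',2t)$. Neither $w$ nor $w'$ lies in $B_i$, so $p\neq\top$. If $p=\bot$, then $B_i$ misses every $T\cup M$, and hence every $T\in\F(w,t)$. Otherwise $p\in B_i$ is a proxy in $(w',2t)$. Whenever $T\in\F(w,t)$ meets $B_i$, we then have $p\in T\cup M$, and so $p\in T$. Thus $p$ is a proxy in $(w,t)$.
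\end{proof}

We give each view $(w,t)$ one search. Its list is a closed set $M$ of size at most $t$, sorted by increasing $|E(\cdot)|$.
\begin{itemize}
\item If $|Z|\leq t$, the view is a \emph{root}. Take $M=Z$ and the guard $\{w\}$. A voter who is not live has label $\top$ if she approves $w$, and label $\bot$ otherwise.
\item If $|Z|>t$, use \eqref{eq:parents} to choose $w'\in Z\cap S_{2t}$, and choose $M\in\F(w,t)$ containing $w'$. The \emph{parent} of the view is $(w',2t)$, and the guard is $\{w,w'\}$. A voter who is not live keeps her label from the parent. Indeed, either her ballot misses $M$ and Lemma~\ref{lem:inherit} applies, or she has label $\top$ in both views.
\end{itemize}
We therefore store labels only for live voters. Any other label is recovered by following at most $\log_2(2k)$ parent links. Finally, for each $z$ with $|E(z)|>t$, use \eqref{eq:parents} and \eqref{eq:E} to choose $w_z\in E(z)\cap S_{2t}$ and $M_z\in\F(w,t)$ with $w_z\in M_z\subseteq E(z)$.

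\begin{algorithm}[ht]
\caption{Verification for $0<\alpha<1$}
\label{alg:small}
\KwIn{Election, committee $W$, $0<\alpha<1$, and $g\in[k]$.}
\KwOut{A violation, or \textsf{None}.}
Draw the sample and the anchors, and construct the views of every $c\in C\setminus W$\;
Run all searches together. For each live pair in a view $(w,t)$ whose first element $z$ has $|E(z)|\leq t$, test $z$ using Lemma~\ref{lem:test} with $q=t$\;
\ForEach{$c\in C\setminus W$}{
 $X\gets\emptyset$\;
 \ForEach{view $(w,t)$, in order of decreasing $t$}{
  \ForEach{live voter $i\notin X$, with first element $z$}{
   \uIf{$w\in B_i$}{Give $i$ the label $\top$\;}
   \uElseIf{$|E(z)|\leq t$}{Give $i$ the label $z$ if her test succeeded, and otherwise add her to $X$\;}
   \Else{
    $p\gets$ the label of $i$ in $(w_z,2t)$\;
    Give $i$ the label $p$ if $p\notin M_z\cup\{\top\}$, and otherwise add her to $X$\;
   }
  }
 }
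 \ForEach{view $(w,t)$}{
  Using $X$ and the label counts of $N_c\setminus X$, minimise $f$ over closed $T$ with $w\in T\subseteq Z$\;
  \lIf{$T$ satisfies \eqref{eq:test}}{\Return{the violation given by $T$}}
 }
}
\Return{\textsf{None}}\;
\end{algorithm}

\begin{theorem}[Correctness for $0<\alpha<1$]
\label{thm:small}
Every triple returned by Algorithm~\ref{alg:small} is a violation. If a violation exists, one is returned with high probability. The running time is
\[
 \Ox\bigl(\Batch(g)+\MM(m,n,k)+mnk/g+mk^{13}g^2\bigr).
\]
\end{theorem}

\begin{proof}
We first show, by induction on decreasing $t$, that all assigned labels are valid and that a voter is added to $X$ only if she is exceptional in the current view. The first branch is immediate, and the second follows from Lemma~\ref{lem:basic}(c). In the third branch, $M_z\in\F(w_z,2t)$, so by \eqref{eq:label} the ballot $B_i$ misses $M_z$ exactly when $p\notin M_z\cup\{\top\}$. If it misses $M_z$, Lemma~\ref{lem:inherit} shows that $p$ is a valid label. If it meets $M_z\subseteq E(z)$, then $z$ is not a proxy, and $i$ is exceptional by Lemma~\ref{lem:basic}(c).

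Once $X$ is final, let $n_p$ be the number of voters in $N_c\setminus X$ with label $p$ in a given view. For closed $T$ with $w\in T\subseteq Z$, equation \eqref{eq:label} gives
\[
 f(T)=|\{i\in X:B_i\cap T\neq\emptyset\}|+n_\top+\sum_{z\in T}(n_z-\lambda).
\]
Each final minimisation is thus one mincut with $\Oh(k|X|+k^2)$ edges. It returns a nonempty set with its exact surplus, so a returned triple is a violation.

Now assume \eqref{eq:sample}, \eqref{eq:hit}, and \eqref{eq:parents}. We have $\tilde f(T^*)\leq\mu+2\Delta$, and hence $\cost(T^*)\leq|T^*|+1$. By \eqref{eq:hit}, $T^*\in\F(w,t)$ for some view. The minimisation in that view attains $f^*$, so the algorithm finds a violation if there is one.

It remains to bound the time. Each candidate has $\Ot(k/t)$ views at scale $t$, and $\Ot(k)$ views in all.

\emph{Constructing the views.} The value $\mu$ takes $k$ mincuts on the sample. For each anchor $w$, minimise $\cost$ subject to $w,y\in T$ for every $y$, and subject to $w,y\in T$ and $z\notin T$ for every $y$ and every $z\notin\{w,y\}$. These $\Oh(k^2)$ mincuts determine $Z$ and the preorder, and their minimisers supply the sets $M$ and $M_z$. As $\sigma=\Ot(k^9g^2)$, the time per candidate is $\Ox(k\cdot k^2\cdot\sigma k)=\Ox(k^{13}g^2)$. This also covers the construction of all forms.

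\emph{Searching, testing, and labelling.} A view at scale $t$ has a list of length at most $t$ and needs $\Oh((t/d)\log k)$ test forms. It has at most $4tn/k$ live voters, by Lemma~\ref{lem:views}(c) applied to each member of its guard. One candidate thus has total list length $\Ot(k)$, $\Ot(g)$ test forms, and $\Ot(n)$ live pairs. By Lemmas~\ref{lem:search} and~\ref{lem:test}, these steps take $\Ot(1)$ batches and $\Ot(mnd)$ further time.

\emph{Counting labels.} One matrix product gives $|N_c\cap N_w|$ for all $c$ and $w$. In a root, $n_\top=|N_c\cap N_w|-|X\cap N_w|$, and only live voters have labels in $W$. In any other view, copy the counts of the parent and correct them for each live voter outside $X$. This takes $\Ot(n+k^2+k|X|)$ time per candidate.

\emph{The final mincuts.} Summing Lemma~\ref{lem:views}(b) over the views gives $|X|=\Ot(k^3\Delta)=\Ot(n/(kg))$. The $\Ot(k)$ final mincuts of one candidate therefore take $\Ox(nk/g+k^3)$ time.
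\end{proof}

\subsection{Unrestricted parameters}

The anchors also give a simpler verifier for $\alpha<1$, which uses neither a sample of voters nor matrix products. As in the kernels of \cite{lnpsy}, the point is that the members of an optimal set have nearly equal neighbourhoods.

\begin{proposition}[Removing the extra factor of $k$]
\label{prop:all}
For $0<\alpha<1$ and all $n$, $m$, and $k$, a violation, if one exists, can be found with high probability in $\Ox(mnk)$ time.
\end{proposition}

\begin{proof}
Fix $c$, and put $V_y=N_c\cap N_y$. Suppose that $t/2\leq|T^*|<t$. For $w,y\in T^*$, the inequality $f(T^*)\leq f(\{w\})$ gives
\[
 |V_y\setminus V_w|\leq\nu(T^*)-\nu(\{w\})\leq\lambda(|T^*|-1)<\lambda t.
\]
By symmetry, $|V_y\mathbin{\triangle}V_w|<2\lambda t$.

Regard the sets $V_y$ as strings of $n$ bits. By sorting level by level, name their dyadic segments so that two segments of the same length have the same name exactly when they are equal \cite{kmr}. This takes $\Ot(nk)$ time. Descending only into segments with different names then lists the first $q$ differences between two strings in $\Ot(1+q)$ time.

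If $2\lambda t\leq1$, all members of $T^*$ have the same set $V_y$, and the whole class of members with this set has surplus at most $f^*$. We cover this case by evaluating $f$ on every such class.

For each scale with $2\lambda t>1$ and each $w\in S_t$, compute $Y=\{y:|V_y\mathbin{\triangle}V_w|<2\lambda t\}$, together with these differences, in $\Ot(k\lambda t)$ time. For $w\in T\subseteq Y$,
\[
 f(T)=|V_w|+\Bigl|\bigcup_{y\in T}(V_y\setminus V_w)\Bigr|-\lambda|T|,
\]
which we minimise by a mincut with $\Oh(k\lambda t)$ edges. By \eqref{eq:hit}, the best set found has surplus $f^*$ with high probability. Each scale costs $\Ox((k/t)\cdot k\lambda t)=\Ox(nk)$, since $\lambda<n/k$.
\end{proof}

\subsection{Running time}

We now choose $g$ and the method for answering batches.

\begin{theorem}[Verification running times]
\label{thm:main}
There is a randomised verifier for $\alpha$-PJR$^+$ that returns only genuine violations, returns one with high probability if one exists, and runs in the following time.
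\begin{enumerate}
\item[(a)] $\Ox(mn\sqrt{k})$, if $m\geq k^6$ and either $n\geq k^{14}$, or $\alpha\geq1$ and $n\geq k^7$.
\item[(b)] $\Ox(mnk^{1/2-\gamma})$, if $m,n\geq k^{20}$, where $\gamma>0$ is the constant in (F4).
\item[(c)] $\Ox(nk^\varepsilon(m\sqrt{k}+k^2))$, for any fixed $\varepsilon>0$, if $n\geq k^K$, where $K$ depends only on $\varepsilon$.
\item[(d)] $\Ox(mnk)$, for all $n$, $m$, and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (a)--(c) follow from Theorems~\ref{thm:large} and~\ref{thm:small}.

For (a), take $g=\lceil\sqrt{k}\,\rceil$ and $s=\lceil k^{6.4}\rceil$. Then $k^2\leq s^{0.3125}$ and $n,mg\geq s$. Divide the product in \eqref{eq:batch} into $\Oh(mng/s^2)$ products with dimensions $s,k^2,s$. By (F2), $\Batch(g)=\Ox(mng)$. Similarly, blocks with dimensions $k^4,k^4,k$ give $\MM(m,n,k)=\Ox(mn)$. The last term of the running time is $\Oh(mk^7)$ for $\alpha\geq1$ and $\Oh(mk^{14})$ for $\alpha<1$. It is $\Oh(mn)$ under the respective assumption.

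For (b), take $g=\lceil k^{1/2+\gamma}\rceil$, $s=k^{20}$, and $D=k^2$. Split the coefficients of a batch into signed bits, and divide the resulting product into $\Ot(mng/s^2)$ blocks of size $s\times s$. Divide the requests in each block into groups of at most $s^2/\sqrt{k}$. In total there are
\[
 \Ot\bigl(mng/s^2+mn\sqrt{k}/s^2\bigr)=\Ot(mng/s^2)
\]
groups, and (F4) answers each in $\Oh(s^2/k^{2\gamma})$ time. Thus both $\Batch(g)$ and $mnk/g$ are $\Ot(mnk^{1/2-\gamma})$. The remaining terms are $\Ox(mn)$, because $g\leq k$.

For (c), take $g=\lceil\sqrt{k}\,\rceil$. Let $r$ be given by (F3) for $\varepsilon/2$, and put $K=\max\{2r,14\}$. A product with dimensions $k^{2r},k^2,k^2$ costs $\Oh(k^{2r+2+\varepsilon})$. Both $\MM(n,k^2,mg)$ and $\MM(m,n,k)$ reduce to $\Oh((n/k^{2r})(1+mg/k^2))$ such products, at a total cost of $\Oh(nk^\varepsilon(k^2+mg))$. The other terms are $\Oh(mn\sqrt{k})$.

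For (d), use Proposition~\ref{prop:all} if $\alpha<1$. If $\alpha\geq1$, use one mincut per candidate, as in \cite{springham}.
\end{proof}

For $\varepsilon\leq1/4$, part (c) is $\Ox(mnk^{1-\varepsilon})$ as soon as $m\geq k^{1+2\varepsilon}$. For large electorates, the saving therefore needs only slightly more candidates than the standing assumption $m>k$.

\section{Computing the exact \texorpdfstring{PJR$^+$}{PJR+} threshold}

Since the verifiers are exact, they can be used in the binary search of \cite{springham}.

\begin{definition}[PJR$^+$ threshold]
The \emph{threshold} $\tau(W)$ is the largest $\alpha>0$ for which $W$ fails $\alpha$-PJR$^+$, or $0$ if there is no such $\alpha$.
\end{definition}

\begin{theorem}[Threshold running times]
With high probability, $\tau(W)$ and, if it is positive, a violation at $\alpha=\tau(W)$ can be computed in time
\[
\begin{array}{ll}
\Ox(mn\sqrt{k})&\text{if $m\geq k^6$ and $n\geq k^{14}$},\\[2pt]
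\Ox(mnk^{1/2-\gamma})&\text{if $m,n\geq k^{20}$},\\[2pt]
\Ox(nk^\varepsilon(m\sqrt{k}+k^2))&\text{if $n\geq k^K$},\\[2pt]
\Ox(mnk)&\text{for all $n$, $m$, and $k$},
\end{array}
\]
where $\gamma$, $\varepsilon$, and $K$ are as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
A triple $(c,N',\ell)$ that is a violation for some $\alpha$ is a violation exactly for $0<\alpha\leq k|N'|/(n\ell)$. Hence the committee fails exactly on $(0,\tau(W)]$, and $\tau(W)\in\mathcal R(n,k)\cup\{0\}$. Sort $\mathcal R(n,k)$ in $\Ot(nk)$ time, and find its largest failing value by binary search, returning $0$ if there is none. This makes $\Oh(\log(nk))$ calls to Theorem~\ref{thm:main}, each with fresh randomness. With high probability all are correct, and the call at the largest failing value supplies the violation.
\end{proof}

\section{Conclusion}

Exact verification of PJR$^+$ does not require a full cut graph for each candidate. When the electorate and the candidate set are large enough powers of the committee size, proxies reduce the time from about $mnk$ to about $mn\sqrt{k}$, and the threshold can be found at the same cost. For arbitrary parameters, the threshold can be found in about $mnk$ time.

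These results are asymptotic, and we have not optimised the powers of $k$ in their assumptions. We leave open whether the $mn\sqrt{k}$ bound can be attained deterministically, whether it holds when $m=\Oh(k)$, and whether almost-linear time in the input size $mn$ is possible when $k$ is a small power of $\min\{m,n\}$.

\end{document}
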